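# Necessity of Nested Monotony for Robust Convergence, and Fast Coordination Algorithms for Uniform P-Operators over Product of Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Chaplais introduced strong nested monotony as a sufficient condition for the convergence of decomposition algorithms, and conjectured that it is in some sense necessary. We prove such a converse for Lipschitz operators on a product of $N$ Euclidean spaces, with convex constraints on each factor. Strong nested monotony holds in some order, uniformly in the right-hand side, if and only if, for every auxiliary function and every small Lipschitz perturbation of the operator, one set of small steplengths makes the algorithm stable for all right-hand sides. For a generic linear system, global asymptotic stability for a single right-hand side suffices, and no perturbation is needed.

The Lipschitz operators that are strongly nested monotone uniformly over all additive convex terms are the uniform P-operators. For these, in Hilbert spaces, we give an algorithm in which a coordinator chooses the $N$ steplengths. For fixed $N$, its cost is linear in the condition number up to logarithms, as in the strongly monotone case. If the operator has a Lipschitz derivative, a second algorithm has a cost that is also polynomial in $N$.

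**Key Words.** Nested monotony, variational inequalities, converse theorems, P-functions, decomposition/coordination algorithms, complexity.

## 1. Introduction

The auxiliary problem principle (Ref. 1) replaces a variational inequality over a product of spaces by a sequence of independent convex problems, one for each factor. Cohen and Chaplais (Ref. 2) showed, for two factors, that this algorithm converges without global monotony. It is enough that each block be strongly monotone once the later blocks have been solved for. Under this *strong nested monotony*, every smooth and strongly convex additive auxiliary function can be used, with suitable steplengths. They believed the property to be also necessary in some sense. They checked this for $2\times2$ matrices, but saw no precise general statement.

Sufficient conditions of this kind go back to Fisher and Fuller (Ref. 3), and they are now standard in multiple-time-scale stochastic approximation (Ref. 4). The converses that we know of concern matrices or a single equilibrium. A matrix that remains stable under all positive-definite multipliers has a semidefinite symmetric part (Refs. 5, 6); this is the ancestor of our argument. For smooth zero-sum games, stability under a prescribed separation of two time scales is governed by a Schur complement (Ref. 7).

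Our first result, Theorem 3.1, is a global converse in finite dimension. It allows any number of blocks, nondifferentiable Lipschitz operators, and convex constraints. No order of the blocks and no separation of the steplengths is assumed: both come out of the stability requirement. That requirement bears on all auxiliary functions, all right-hand sides, and all small perturbations. Theorem 3.2 dispenses with the last two for generic linear systems.

Nested monotony depends on the constraints. Asking for it whatever they are leads to the uniform P-property, a classical condition for existence and uniqueness over a product of sets (Refs. 8–10). Here the algorithmic theory is far behind that of monotone problems. The usual convergence results for best-response schemes need more, such as a small-gain condition (Refs. 11, 12). Continuation and interior-point methods (Refs. 13, 14) solve linear systems of full dimension, and the best bounds that we know of, those of Ref. 14 for linear complementarity problems, grow with that dimension.

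Our second result, Theorem 5.1, is that for fixed $N$ every Lipschitz uniform P problem can be solved with
$$O\big(\kappa\,(\log 2\kappa)^{N+1}\log(1/\delta)\big)$$
operator evaluations and proximal steps, in any dimension. Here, $\kappa$ is the condition number and $\delta$ the relative accuracy. Up to logarithms, this is the optimal bound for strongly monotone problems. We know of no earlier bound of this kind for the class. The method is the implicit proximal iteration of Nemirovski (Ref. 15), with one steplength per block. The new point is that the right steplengths solve an $N$-dimensional variational inequality, which inherits a P-property from the original one.

## 2. Basic Facts on Nested Monotony

**2.1. Notations.** Let $U=\prod_{i=1}^N U_i$ be a product of real Hilbert spaces. We write $|\cdot|$ for the norm of a factor and $\|u\|=\max_i|u_i|$. Symbols such as $u_{<j}$ denote groups of blocks. Throughout, $\Psi:U\to U$ is $L$-Lipschitz for $\|\cdot\|$, and $\varphi(u)=\sum_i\varphi_i(u_i)$, where each $\varphi_i$ is proper, convex, and l.s.c. Constraints are included in the $\varphi_i$. Given a right-hand side $p$, the problem is to find $u$ such that
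$$p\in\Psi(u)+\partial\varphi(u).\tag{1}$$
Let $\Gamma$ be the set of pairs $(u,p)$ satisfying (1), and let $\mathcal D=\prod\mathcal D_i$ be the domain of $\partial\varphi$. We use standard facts on proximal maps and monotone operators from Ref. 16.

**2.2. Nested Monotony and Partial Solutions.**

**Definition 2.1.** *Level $j$ holds with modulus $a$* if
$$\langle p_j-q_j,u_j-v_j\rangle\ge a|u_j-v_j|^2\tag{2}$$
whenever $(u,p),(v,q)\in\Gamma$, $u_{<j}=v_{<j}$, and $p_{>j}=q_{>j}$. The pair $(\Psi,\varphi)$ is *strongly nested monotone* if all levels hold with some $a>0$. It is so *in some order* if this is true after renumbering the blocks.

**Lemma 2.1.** Let $\Omega:\mathcal D_j\to U_j$ be $\Lambda$-Lipschitz, $T=\Omega+\partial\varphi_j$, $\gamma>0$, and $\gamma\Lambda\le1/2$. Each $w\in U_j$ can be written uniquely as $x+\gamma q$ with $q\in T(x)$, and $(x,q)$ is a Lipschitz function of $w$. If $T$ is strongly monotone, it is onto.

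**Proof.** Extend $\Omega$ to the closure of $\mathcal D_j$, and apply the contraction principle to $x=\operatorname{prox}_{\gamma\varphi_j}(w-\gamma\Omega(x))$. If $T$ is strongly monotone, it is then maximal by Minty's theorem, hence onto. □

**Lemma 2.2.** Assume that levels $j,\dots,N$ hold with modulus $a>0$. For $u_{<j}\in\mathcal D_{<j}$, rows $j,\dots,N$ of (1) have a unique solution $u_{\ge j}=W_j(u_{<j},p_{\ge j})$. The map $W_j$ is Lipschitz, with a constant depending only on $a,L,N$.

**Proof.** We use backward induction, $W_{N+1}$ being void. The operator
$$\Omega_j(x;u_{<j},p_{>j})=\Psi_j\big(u_{<j},x,W_{j+1}(u_{<j},x,p_{>j})\big)\tag{3}$$
is Lipschitz in all its arguments, say with constant $\Lambda$. Level $j$ says exactly that $\Omega_j+\partial\varphi_j$ is strongly monotone in $x$, with modulus $a$, for all values of the parameter $\omega=(u_{<j},p_{>j})$. By Lemma 2.1, it takes the value $p_j$ at exactly one point $x$. For two sets of data, strong monotony gives
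$$a|x-x'|\le|p_j-p_j'|+\Lambda\|\omega-\omega'\|.$$
Finally, $W_j=(x,W_{j+1}(u_{<j},x,p_{>j}))$. □

**Remark 2.1.** Ref. 2 asks that $\Omega_j$ itself be strongly monotone. When the $\varphi_j$ are indicator functions, Definition 2.1 is therefore exactly the definition of Ref. 2, imposed on all the operators $\Psi-p$ with a common modulus. In general, it also lets the curvature of $\varphi_j$ contribute, as a necessary condition must.

**Lemma 2.3.** Strong nested monotony persists when $\Psi$ is replaced by $\Psi+E$, if the Lipschitz constant $\delta$ of $E$ is small enough.

**Proof.** Take $(u,p),(v,q)$ as in Definition 2.1 for $\Psi+E$. Then, $(u,p-E(u))$ and $(v,q-E(v))$ belong to $\Gamma$. By Lemma 2.2,
$$\|u_{>j}-v_{>j}\|\le C(|u_j-v_j|+\delta\|u-v\|),$$
so that $\|u-v\|\le C'|u_j-v_j|$ for small $\delta$. The two parameters of $\Omega_j$ differ by at most $\delta\|u-v\|$, and so do $E_j(u)$ and $E_j(v)$. Hence, (2) holds with modulus $a-C''\delta$. □

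## 3. The Decomposition Algorithm and the Converse Theorems

An auxiliary function $K=\sum_iK_i(u_i)$ is *admissible* if each $K_i$ is differentiable, with $K_i'$ Lipschitz and strongly monotone. Let $\epsilon\in(0,1]^N$ be a vector of steplengths.

**Algorithm 3.1.** Start from $u^0\in\mathcal D$. Given $u^k$, let $u_i^{k+1}$, for each $i$, minimize
$$K_i(x)+\langle\epsilon_i(\Psi_i(u^k)-p_i)-K_i'(u_i^k),x\rangle+\epsilon_i\varphi_i(x).\tag{4}$$

The fixed points are the solutions of (1). Stability is meant in the sense of Lyapunov. Since $K$ may be multiplied by any constant, the bound $\epsilon_i\le1$ below only means that the steplengths can be taken arbitrarily small.

**Theorem 3.1.** If $U$ is finite dimensional, the following statements are equivalent.

(a) The pair $(\Psi,\varphi)$ is strongly nested monotone in some order.

(b) There is $\delta>0$ such that, for every $\delta$-Lipschitz $E$ and every admissible $K$, some $\epsilon\in(0,1]^N$ has the following property. For every $p$, problem (1) for $\Psi+E$ has a unique solution $u^*$, and Algorithm 3.1 applied to it satisfies
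$$\|u^k-u^*\|\le C\beta^k\|u^0-u^*\|,$$
with $C$ and $\beta<1$ independent of $p$ and $u^0$.

(c) There is $\delta>0$ such that, for every $\delta$-Lipschitz $E$ and every admissible $K$, some $\epsilon\in(0,1]^N$ has the following property. For every $p$, every solution of (1) for $\Psi+E$ is a stable fixed point of Algorithm 3.1.

The implications (a) ⇒ (b) ⇒ (c) also hold in Hilbert spaces.

Statement (c) is local, and it assumes neither existence nor uniqueness. Nevertheless, it forces global linear convergence.

Now, let $\varphi=0$ and $\Psi(u)=Au$, in finite dimension. For a set $F$ of blocks and $j\notin F$, put
$$S_{j,F}=A_{jj}-A_{jF}A_{FF}^{-1}A_{Fj}.$$
We call $A$ *generic* if all $A_{FF}$ are invertible and each $S_{j,F}$ has a nonsingular symmetric part and simple eigenvalues, no two of which, equal or not, add up to zero. A diagonal matrix with distinct positive entries is generic, so only a proper algebraic set is excluded.

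**Theorem 3.2.** Let $A$ be generic, let $\varphi=0$, and fix one right-hand side $p$. Then, $A$ is strongly nested monotone in some order if and only if, for every admissible $K$, some $\epsilon\in(0,1]^N$ makes $A^{-1}p$ stable and globally attracting for Algorithm 3.1.

**Example 3.1.** A single auxiliary function would not be enough. With three scalar blocks, let
$$A_0=\begin{bmatrix}1&0&1\\ 1/2&0&1\\ 0&-1&0\end{bmatrix},\qquad \det(sI+A_0)=s^3+s^2+s+1/2.$$
This polynomial is Hurwitz. For $A=A_0-tI$ with $t>0$ small, the gradient iteration with a small common steplength is thus a contraction in some norm, and it remains so under small Lipschitz perturbations. Yet only one diagonal entry of $A$ is positive, and both principal $2\times2$ minors containing it are negative. Hence, $A$ is nested monotone in no order.

**Example 3.2.** The perturbation cannot be dropped from (c). The function $\Psi(u)=u-\sin u$ is not strongly monotone on $\mathbf R$. It is the Lipschitz derivative of a strictly convex function, so that small steplengths give a stable descent method for every $K$ and $p$.

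The implication (b) ⇒ (c) is trivial. The proof of (a) ⇒ (b) is the Lyapunov argument of Ref. 2, carried out for $N$ blocks.

**Proof of (a) ⇒ (b).** By Lemma 2.3, we may take $E=0$. The positive constants $c,C$ below do not depend on $\epsilon$ or $p$. For $u\in\mathcal D$, let $w_j$ be the first block of $W_j(u_{<j},p_{\ge j})$, and let $e_j=u_j-w_j$. Backward induction and Lemma 2.2 give
$$\|u_{\ge j}-W_j(u_{<j},p_{\ge j})\|\le C\sum_{i\ge j}|e_i|.\tag{5}$$
Since $e$ is Lipschitz in $u$ and vanishes at $u^*$, the quantities $\|e\|$ and $\|u-u^*\|$ are equivalent. Put
$$D_j(w,x)=K_j(w)-K_j(x)-\langle K_j'(x),w-x\rangle,\qquad V_j=D_j(w_j,u_j).$$
Mark the next iterate by $+$, and set $s_j=u_j^+-u_j$ and $f_j=u_j^+-w_j$. For some $\xi_j\in\partial\varphi_j(u_j^+)$, the optimality condition of (4) yields
$$D_j(w_j,u_j^+)=V_j-D_j(u_j^+,u_j)-\epsilon_j\langle\Psi_j(u)+\xi_j-p_j,f_j\rangle.$$
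By (5), $\Psi_j(u)$ differs from $\Omega_j(u_j^+;u_{<j},p_{>j})$ by at most $C(|s_j|+\sum_{i>j}|e_i|)$. Level $j$ then gives
$$D_j(w_j,u_j^+)\le V_j-c|s_j|^2-\tfrac a2\epsilon_j|f_j|^2+C\epsilon_j\Big(|s_j|^2+\sum_{i>j}|e_i|^2\Big).$$
The target moves by $t_j=w_j^+-w_j$, with $|t_j|\le C\sum_{i<j}|s_i|$. Hence,
$$V_j^+-D_j(w_j,u_j^+)\le C|t_j|(|t_j|+|f_j|)\le\tfrac a4\epsilon_j|f_j|^2+\frac C{\epsilon_j}\sum_{i<j}|s_i|^2.$$
Since $|f_j|^2\ge|e_j|^2/2-|s_j|^2$, we get, for small $\epsilon_j$,
$$V_j^+\le V_j-c|s_j|^2-c\epsilon_j|e_j|^2+C\epsilon_j\sum_{i>j}|e_i|^2+\frac C{\epsilon_j}\sum_{i<j}|s_i|^2.\tag{6}$$
Take $\epsilon_N=\theta$, $\epsilon_{j-1}=\theta^2\epsilon_j^2$, $\alpha_1=1$, and $\alpha_j=\theta\epsilon_j\alpha_{j-1}$. For $i<j$, we have $\alpha_j/\epsilon_j\le\theta\alpha_i$ and $\alpha_i\epsilon_i\le\theta\alpha_j\epsilon_j$. For small $\theta$, (6) shows that $\sum\alpha_jV_j$ decreases by at least $(c/2)\sum\alpha_j\epsilon_j|e_j|^2$. Both sums are equivalent to $\|u-u^*\|^2$, which proves (b). □

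## 4. Proofs of Necessity

In this section, $U$ is finite dimensional. If no order works, each of the $N!$ orders has a defect somewhere. We shall build one auxiliary function that turns the defect of each order into an instability, for all steplengths sorted in that order. Every vector of steplengths is sorted in some order, so none escapes.

**4.1. Locating a Defect.** Let $\Pi=\operatorname{prox}_\varphi$, and consider Robinson's normal map (Ref. 17),
$$G(z)=\Psi(\Pi(z))+z-\Pi(z).$$
The map $z\mapsto(\Pi(z),G(z))$ is a bijection from $U$ onto $\Gamma$, with inverse $z=u+p-\Psi(u)$.

Call $z$ *regular* if $\Pi$ and $\Psi\circ\Pi$ are differentiable at $z$. Almost every point is regular, by Rademacher's theorem. At such a point, $Q=\Pi'(z)$ is block diagonal and symmetric, with $0\preceq Q\preceq I$, because each $\Pi_i$ is the nonexpansive gradient of a convex function. Moreover, $\|(\Psi\circ\Pi)'(z)h\|\le L\|Qh\|$ for all $h$. Therefore, for some matrix $A$,
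$$J=G'(z)=AQ+I-Q.\tag{7}$$
Once $j$ is given, we write $F=\{j+1,\dots,N\}$.

**Lemma 4.1.** Assume that the levels after $j$ hold with a positive modulus, and that level $j$ does not hold with modulus $\delta$. Then, on a nonnegligible set of regular points, $J_{FF}$ is invertible and there is $h$ with
$$h_{<j}=0,\qquad(Jh)_{>j}=0,\qquad\langle(Jh)_j,Q_jh_j\rangle<\delta|Q_jh_j|^2.\tag{8}$$

**Proof.** The map $\Theta(z)=(z_{\le j},G_{>j}(z))$ is a bi-Lipschitz bijection of $U$. Indeed, $\Theta(z)=y$ is solved by $z_{\le j}=y_{\le j}$ and
$$u_{\le j}=\Pi_{\le j}(y_{\le j}),\quad u_{>j}=W_{j+1}(u_{\le j},y_{>j}),\quad z_{>j}=u_{>j}+y_{>j}-\Psi_{>j}(u).$$
Thus, $\Theta$ preserves negligible sets. At regular points, $\Theta'$ is invertible, and so is $J_{FF}$.

Suppose that (8) has no solution for almost every $z$. Let $g=G_j\circ\Theta^{-1}$, that is,
$$g(y)=\Omega_j(\Pi_j(y_j);\Pi_{<j}(y_{<j}),y_{>j})+y_j-\Pi_j(y_j).$$
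For $k\in U_j$, the vector $h=(\Theta')^{-1}(0,k,0)$ satisfies the two equalities of (8), with $h_j=k$ and $(Jh)_j=(\partial g/\partial y_j)k$. Hence, for almost every $y$,
$$\langle(\partial g/\partial y_j)k-\delta Q_jk,\;Q_jk\rangle\ge0,\qquad\forall k\in U_j.\tag{9}$$
By Fubini's theorem, for almost every value of the other blocks, (9) holds for almost every $y_j$. Fix such a value.

As $y_j$ varies, the point $(x,q)=(\Pi_j(y_j),\,g(y)-\delta\Pi_j(y_j))$ describes the graph of $T=\Omega_j-\delta I+\partial\varphi_j$. Put $S_\pm(y_j)=x\pm\gamma q$. For small $\gamma>0$, Lemma 2.1 shows that $S_+$ is a bi-Lipschitz bijection of $U_j$. By (9), the derivative of the Lipschitz map $S_-\circ S_+^{-1}$ has norm at most one almost everywhere. This map is therefore nonexpansive, which means that $T$ is monotone.

By continuity of $\Omega_j$, the same is true for all values of the other blocks. Thus, level $j$ holds with modulus $\delta$, a contradiction. □

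**4.2. Turning a Defect into an Instability.**

**Lemma 4.2.** Let $Q$ and $J$ have the form described in (7), with $J_{FF}$ invertible. Assume that (8) has a solution for $\delta=0$. Then, there are symmetric positive-definite $H_1,\dots,H_N$ such that, whenever $0<\epsilon_1\le\dots\le\epsilon_N\le1$, the equation
$$\det\big(J+s(MQ+I-Q)\big)=0,\qquad M=\operatorname{diag}(H_i/\epsilon_i),\tag{10}$$
has a root with $\operatorname{Re}s>0$.

**Proof.** The vectors $x=Q_jh_j$ and $y=-(Jh)_j$ have a positive scalar product. The matrix
$$H=yy^T/\langle x,y\rangle+I-xx^T/|x|^2\tag{11}$$
is positive definite, and $Hx=y$. Define the polynomial
$$f(\zeta)=\det\big(J_{\ge j,\ge j}+\zeta\operatorname{diag}(HQ_j,0)\big).$$
We have $f(1)=0$, since $h_{\ge j}$ is a nonzero vector of the kernel.

The Schur complement of $J_{FF}$ in this matrix has the form $(A'+\zeta H)Q_j+I-Q_j$, with $A'$ independent of $\zeta$. It is invertible for large real $\zeta$: if it annihilates $k$, the scalar product with $Q_jk$ gives $Q_jk=0$, and then $k=0$. Thus, $f$ is not identically zero.

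Take $H_i=R^2I$ for $i<j$, $H_j=RH$, and $H_i=I$ for $i>j$, with $R\ge2$. Set $s=\zeta\epsilon_j/R$, where $|\zeta-1|\le1/2$. Uniformly in $\zeta$ and in the sorted vector $\epsilon$, the matrix in (10) equals $AQ+\operatorname{diag}(B_i)+O(1/R)$, where
$$B_i=I-Q_i+\zeta\tau_iQ_i\ \ (i<j),\qquad B_j=I-Q_j+\zeta HQ_j,\qquad B_i=I-Q_i\ \ (i>j),$$
and $\tau_i=R\epsilon_j/\epsilon_i\ge R$. For $i<j$, diagonalizing $Q_i$ shows that $\|B_i^{-1}\|\le1$ and $\|Q_iB_i^{-1}\|\le2/R$.

Multiply each block column $i<j$ on the right by $B_i^{-1}$. It becomes the corresponding column of the identity, up to $O(1/R)$. The new determinant is holomorphic in $\zeta$, has the same zeros, and equals $f(\zeta)+O(1/R)$. Rouché's theorem on a small circle around 1 gives a zero as soon as $R$ exceeds a bound independent of $\epsilon$. □

**Lemma 4.3.** Given distinct points $c_1,\dots,c_m$ of $U_i$ and symmetric positive-definite matrices $H^1,\dots,H^m$, there is a smooth admissible $K_i$ with $K_i''(c_l)=H^l$ for all $l$.

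**Proof.** For $\Lambda>\max\|H^l\|$, put $q_0(x)=\Lambda|x|^2-\Lambda'$ and
$$q_l(x)=\Lambda\big(\langle c_l,x\rangle-|c_l|^2/2\big)+\langle H^l(x-c_l),x-c_l\rangle/2.$$
If $\Lambda'$ is large, then $q_l(c_l)>q_k(c_l)$ for all $k\ne l$. The function $\max_kq_k$ is strongly convex. It equals $q_l$ near $c_l$ and $q_0$ outside a compact set. Convolve it with a smooth probability density of small support. □

**4.3. Proof of (c) ⇒ (a).** Suppose that (a) fails, and let $\delta>0$ be arbitrary.

*Choice of the points.* For each order $\pi$, consider the last level that holds with no positive modulus, and let $j(\pi)$ be the corresponding block. Lemma 4.1 provides a nonnegligible set of points. We pick one point $z^\pi$ in each of these sets, one after the other, and write $u^\pi=\Pi(z^\pi)$ and $Q^\pi=\Pi'(z^\pi)$.

A Lipschitz map has zero derivative almost everywhere on each of its level sets (Ref. 18). We may therefore arrange that, for every $i$,
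$$Q_i^\pi\ne0\ \Longrightarrow\ u_i^\pi\ne u_i^{\pi'}\ \text{ for all earlier }\pi'.\tag{12}$$
By (8), $Q^\pi_{j(\pi)}\ne0$, so that the points $u^\pi$ are distinct.

*Choice of $E$ and $K$.* Let $I_j$ be the projection onto block $j$, and let $\chi$ be a smooth function with compact support, equal to 1 near the origin. Put
$$E(u)=-\delta\sum_\pi\chi\big((u-u^\pi)/r\big)\,I_{j(\pi)}(u-u^\pi).$$
For small $r$, the terms have disjoint supports, and $E$ is $C\delta$-Lipschitz with $C$ depending only on $\chi$.

The normal map $\tilde G$ of $\Psi+E$ has derivative $J^\pi=G'(z^\pi)-\delta I_{j(\pi)}Q^\pi$ at $z^\pi$. This matrix satisfies the assumptions of Lemma 4.2 in the order $\pi$; let $H_i^\pi$ be the resulting matrices. By (12) and Lemma 4.3, there is an admissible $K$ such that $K_i''(u_i^\pi)=H_i^\pi$ whenever $Q_i^\pi\ne0$.

*Instability.* Let $\epsilon\in(0,1]^N$ be arbitrary. Choose an order $\pi$ in which it is nondecreasing, and take $p=\tilde G(z^\pi)$, so that $u^\pi$ is a solution. Define
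$$Y_i(z)=K_i'(\Pi_i(z_i))/\epsilon_i+z_i-\Pi_i(z_i).$$
As the normal map of a strongly monotone Lipschitz operator, $Y$ is a bi-Lipschitz bijection. By the optimality conditions of (4), the algorithm reads $u^k=\Pi(z^k)$, with
$$z^{k+1}=Y^{-1}\big(Y(z^k)-\tilde G(z^k)+p\big).\tag{13}$$
The right-hand side is a continuous function of $u^k$ alone. Hence, if $u^\pi$ were stable, $z^\pi$ would be a stable fixed point of (13).

Now, $Y'(z^\pi)=MQ^\pi+I-Q^\pi$, with $M=\operatorname{diag}(H_i^\pi/\epsilon_i)$. The map (13) is differentiable at $z^\pi$, with derivative $I-Y'(z^\pi)^{-1}J^\pi$. By Lemma 4.2, this derivative has an eigenvalue $1+s$ of modulus larger than one.

This implies instability, even though the map may be nondifferentiable nearby. Indeed, take $\beta>1$ below the spectral radius and different from the moduli of all eigenvalues. Split the space according to the eigenvalues outside and inside the circle of radius $\beta$, and use adapted norms. Near $z^\pi$, the cone where the first component dominates is mapped into itself, and that component grows by a factor of at least $\beta$.

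Thus, no $\epsilon$ works for this $E$ and this $K$. Since $\delta$ was arbitrary, (c) fails. □

**4.4. Proof of Theorem 3.2.** Only necessity remains to be proved. By translation, we take $p=0$. Suppose that $A$ is strongly nested monotone in no order. We now place the defects at different scales rather than at different points.

*Step 1: Spectrum.* Fix an order $\pi$, and number the blocks accordingly. Let $S_j=S_{j,\{j+1,\dots,N\}}$. By genericity, $\langle S_jx,x\rangle<0$ for some $j$ and $x$. By (11), there is a positive-definite $X_j$ such that $S_jX_j$ has the eigenvalue $-1$. Take $X_i=I$ for $i\ne j$.

The eigenvalue conditions in the definition of genericity amount, for $S_jX_j$, to the nonvanishing of a polynomial in $X_j$, and they hold at $X_j=I$. After a small change of $X_j$, all the $S_iX_i$ therefore have simple eigenvalues off the imaginary axis, one of which has a negative real part.

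Put $B=A\operatorname{diag}(X_i)$, $X_i^\pi=R^{i-N-1}X_i$, and $\eta_i=R^{i-N-1}\epsilon_i$. Regard $\epsilon$, $\eta$, and $X^\pi$ as block-diagonal matrices. Then, $\epsilon AX^\pi$ is similar to $\eta B$, through a matrix independent of $\epsilon$. For nondecreasing $\epsilon$, we have $\eta_i/\eta_{i+1}\le1/R$ and $\eta_N\le1/R$.

For any $k$, consider the equation $\eta Bx=\eta_k\theta x$, and divide its row $i$ by $\max(\eta_i,\eta_k)$. As $R\to\infty$, it tends uniformly in $\epsilon$ to
$$\theta x_{<k}=0,\qquad(Bx)_k=\theta x_k,\qquad(Bx)_{>k}=0.$$
The nonzero roots of the determinant of this system are the eigenvalues of $S_kX_k$, and they are simple. They persist, together with their kernel vectors. As $k$ varies, the limiting kernel vectors form a block-triangular basis.

Fix $R$ large. Then, there is $c\in(0,1)$ such that, for all nondecreasing $\epsilon$, the eigenvalues $s_l$ of $-\epsilon AX^\pi$ satisfy
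$$0<|s_l|\le c,\qquad|\operatorname{Re}s_l|\ge c|s_l|,\tag{14}$$
and at least one has a positive real part. Moreover, the coordinates $\ell_l(y)$ in a suitable eigenbasis define a norm $\max_l|\ell_l(y)|$ that is equivalent to $\|y\|$, uniformly in $\epsilon$.

*Step 2: Auxiliary function.* Let $X_i(t)$ be a smooth path in the convex hull of the $X_i^\pi$, constant near $\pm\infty$, and equal to $X_i^\pi$ on an interval $[t_\pi-T,t_\pi]$ for each $\pi$. Put
$$f_i(y)=\langle X_i(\log|y|)y,y\rangle/2.$$
Its Hessian is $X_i(\log|y|)+O(\|\dot X_i\|+\|\ddot X_i\|)$. If the transitions are slow, it has positive lower and upper bounds independent of $T$. Let $K_i$ be the conjugate of $f_i$; it is admissible. In the variable $y=K'(u)$, the algorithm is $y^+=y-\epsilon Af'(y)$. For $\|y\|\le e^{t_\pi}$, this reads
$$y^+=y-\epsilon AX^\pi(y+w),\qquad\|w\|\le Ce^{t_\pi-T}.\tag{15}$$

*Step 3: Connectedness.* We use an argument of Ważewski type. Let $\epsilon$ be sorted in the order $\pi$. Let $\mathcal N=\{y:\max_l|\ell_l(y)|\le\rho\}$, where $\rho$ is a fixed multiple of $e^{t_\pi}$, small enough for (15) to hold on $\mathcal N$. If $T$ is large, independently of $\epsilon$, then on $\mathcal N$
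$$|\ell_l(y^+)-(1+s_l)\ell_l(y)|\le c|s_l|\rho/12.$$
By (14), $|1+s_l|-1$ has the sign of $\operatorname{Re}s_l$ and absolute value at least $c|s_l|/3$. Thus, if $\operatorname{Re}s_l<0$, then $|\ell_l(y^+)|<\rho$. If $\operatorname{Re}s_l>0$ and $|\ell_l(y)|\ge\rho/2$, then $|\ell_l|$ increases by at least $c|s_l|\rho/12$.

Let $\Sigma$ be the set of points whose orbit stays in $\mathcal N$. It is closed and contains 0. By the last two facts, $\Sigma\ne\mathcal N$, and every orbit starting in $\Sigma$ lies in the interior of $\mathcal N$ from the first step on. If 0 were stable and globally attracting, $\Sigma$ would therefore be open in $\mathcal N$. This contradicts the connectedness of $\mathcal N$. □

## 5. Nested Monotony for All Constraints and Coordination of the Steplengths

We return to Hilbert spaces.

**5.1. Uniform P-Operators.** Consider the following assumption.

(P) For all $u\ne v$, there is $i$ such that $u_i\ne v_i$ and
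$$\langle\Psi_i(u)-\Psi_i(v),u_i-v_i\rangle\ge\sigma|u_i-v_i|\,\|u-v\|.\tag{16}$$

For $\sigma=0$, this defines a $P_0$-operator. The usual uniform P-property (Ref. 10) is
$$\max_i\langle\Psi_i(u)-\Psi_i(v),u_i-v_i\rangle\ge\mu\|u-v\|^2,\qquad\mu>0.\tag{17}$$
It implies (P) with $\sigma=\mu$. Conversely, (P) implies (17) with $\mu=\sigma^2/(4L)$: replace $v_i$ by $u_i$ wherever $|u_i-v_i|<\sigma\|u-v\|/(2L)$, and then apply (16).

Since each $\partial\varphi_i$ is monotone, (16) remains true for $(u,p),(v,q)\in\Gamma$ with $p_i-q_i$ in place of $\Psi_i(u)-\Psi_i(v)$. The next proposition is a quantitative form of the classical link between uniqueness and the P-property.

**Proposition 5.1.** The following statements are equivalent, with the same $\sigma$ in (ii) and (iii).

(i) There is $a>0$ such that, for every $\varphi$, the pair $(\Psi,\varphi)$ is strongly nested monotone in some order with modulus $a$.

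(ii) There is $\sigma>0$ such that, for every $\varphi$, one has $\sigma\|u-v\|\le\|p-q\|$ for all $(u,p),(v,q)\in\Gamma$.

(iii) Assumption (P) holds with some $\sigma>0$.

**Proof.** Lemma 2.2 gives (i) ⇒ (ii). The Schwarz inequality gives (iii) ⇒ (ii). For pairs as in Definition 2.1, the index provided by (P) can only be $j$, so that (iii) ⇒ (i).

Suppose that (P) fails at $u\ne v$. Let $n_i$ be the unit vector along $u_i-v_i$, or zero if $u_i=v_i$. Put
$$p_i=\max(0,\langle\Psi_i(u)-\Psi_i(v),n_i\rangle)\,n_i,\qquad\xi=p-\Psi(u),\qquad\xi'=-\Psi(v).$$
Then, $\|p\|<\sigma\|u-v\|$ and $\langle\xi_i-\xi_i',u_i-v_i\rangle\ge0$. With $c_i=(u_i+v_i)/2$, take
$$\varphi_i(x)=\max(\langle\xi_i,x-c_i\rangle,\langle\xi_i',x-c_i\rangle).$$
Both $(u,p)$ and $(v,0)$ belong to $\Gamma$, so that (ii) fails. □

Thus, $\kappa=L/\sigma\ge1$ is the condition number of (1) under the worst choice of $\varphi$.

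**Example 5.1.** Let $\Psi=I+3C$, where $C$ permutes three scalar blocks cyclically. All principal minors are positive, so that (17) holds. Two eigenvalues have real part $-1/2$. The gradient, extragradient, and proximal iterations are all unstable with a small common steplength.

**5.2. Algorithm and Complexity Theorem.** The constant steplengths of Section 3 are extremely small. We now let a coordinator choose them at each iteration.

Take $p=0$, and call $r$ a *residual* of $u$ if $(u,r)\in\Gamma$. A first pair is $(\Pi(z),G(z))$, for any $z$. A *sweep* is one evaluation of $\Psi$ and one proximal step in each block.

Suppose that $(u,r)\in\Gamma$ and $\|r\|\le\lambda$. Replacing $\Psi$ and $\varphi$ by $\Psi(\lambda\,\cdot/L)/\lambda$ and $L\varphi(\lambda\,\cdot/L)/\lambda^2$, we describe one iteration in units where
$$L=\lambda=1,\qquad\sigma=1/\kappa.$$
Put $\eta=1/(16\kappa)$ and $\mathcal B=[\eta,1/2]^N$. For steplengths $d\in\mathcal B$, the equations
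$$v_i=\operatorname{prox}_{d_i\varphi_i}\big(u_i-d_i\Psi_i(v)\big),\qquad i=1,\dots,N,\tag{18}$$
define $v=v(d)$ as the fixed point of a contraction of ratio $1/2$. It has the residual $\rho(d)$ given by $\rho_i=(u_i-v_i)/d_i$. Put
$$m_i(d)=|\rho_i(d)|,\qquad f_i(d)=1-3\eta-m_i(d)+\eta d_i.\tag{19}$$
The *coordination problem* is the variational inequality for $f$ over $\mathcal B$: find $d^*\in\mathcal B$ such that
$$f_i(d^*)\le0\ \text{ if }d_i^*>\eta,\qquad f_i(d^*)\ge0\ \text{ if }d_i^*<1/2.\tag{20}$$
It asks the blocks to bring their residuals to a common level, slightly below the present bound.

**Algorithm 5.1.** (i) Start from $(u,r)\in\Gamma$ and $\lambda=\lambda_0=\|r\|$.

(ii) In the above units, find $d\in\mathcal B$ within $\eta^2/12$ of $d^*$, by the bisection of Lemma 5.2 below.

(iii) By iterating (18), compute $(u^+,r^+)\in\Gamma$ with $\|r^+-\rho(d)\|\le\eta$.

(iv) Return to the original units, replace $(u,r,\lambda)$ by $(u^+,r^+,(1-\eta)\lambda)$, and go to Step (ii).

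**Theorem 5.1.** Let $\Psi$ be $L$-Lipschitz and satisfy (P) with $\sigma>0$, both constants being known. Then, (1) has a unique solution $u^*$. After $k$ iterations of Algorithm 5.1,
$$\sigma\|u-u^*\|\le\|r\|\le\big(1-1/(16\kappa)\big)^k\lambda_0.$$
A residual of norm at most $\delta<\lambda_0$ is obtained within
$$\big\lceil16\kappa\log(\lambda_0/\delta)\big\rceil\,\big(CN^2\log2\kappa\big)^{N+1}\tag{21}$$
sweeps, where $C$ is an absolute constant.

**Remark 5.1.** The factor $\kappa$ is needed already for strongly monotone problems, by a classical example (compare Ref. 19). In each block, take $\ell^2$, $\varphi_i=0$, and $\Psi_i(u)=u_i-qSu_i-e_1$. Here, $S$ is the right shift and $q=(\kappa-1)/(\kappa+1)$, so that $L=1+q$ and $\sigma=1-q$. A method that starts at zero and stays, block by block, in the span of the observed values reaches only $k$ coordinates after $k$ evaluations. Its error is then at least $q^k\|u^*\|$. For fixed $N$, (21) is thus optimal among such methods, up to powers of $\log\kappa$.

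**5.3. Proof of the Theorem.** We need three lemmas.

**Lemma 5.1.** Let $g$ be a $\Lambda$-Lipschitz $P_0$-operator on a product of $N$ sets, and let $0<\eta\le\Lambda$. Then, $g+\eta I$ satisfies (P) with modulus $\Lambda(\eta/(2\Lambda))^N$.

**Proof.** Put $q=\eta/(2\Lambda)$. Given $u\ne v$, number the blocks so that $t_i=|u_i-v_i|$ is nonincreasing, and set $t_{N+1}=0$. Let $k$ be the first index with $t_{k+1}\le qt_k$. Then, $t_k\ge q^{N-1}t_1$. Apply the $P_0$-property to $u$ and $(v_{\le k},u_{>k})$. It gives $i\le k$ with
$$\langle g_i(u)-g_i(v),u_i-v_i\rangle+\eta t_i^2\ge(\eta t_i-\Lambda t_{k+1})t_i\ge\eta t_kt_i/2\ge\Lambda q^Nt_1t_i.\qquad\square$$

The next lemma adapts the nested binary search used for contractions (see Ref. 20).

**Lemma 5.2.** Let $f$ be $\Lambda$-Lipschitz, $\Lambda\ge1$, on a box of $\mathbf R^n$ with sides at most 1. Assume (P) for scalar blocks, with modulus 1. Let $0<\theta<1$ and $\theta_*=\theta(8\Lambda^2)^{-n}$. The variational inequality for $f$ has a unique solution, and a point of the box within $\theta$ of it can be found from $(2+\log_2(1/\theta_*))^n$ values of $f$, each with error at most $\theta_*$.

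**Proof.** Existence follows from Brouwer's theorem, and uniqueness from (P). We use induction on $n$, the case $n=0$ being void.

Fixing the first coordinate at $t$ leaves a problem of the same kind. Let $w(t)$ be its solution, and let $g(t)=f_1(t,w(t))$. For $t>t'$, adding the two variational inequalities gives, for all $i\ge2$,
$$\big(f_i(t,w(t))-f_i(t',w(t'))\big)\big(w_i(t)-w_i(t')\big)\le0.$$
Apply (P) to $(t,w(t))$ and $(t',w(t'))$, and then to $(t,w(t))$ and $(t,w(t'))$. We get
$$g(t)-g(t')\ge t-t',\qquad\|w(t)-w(t')\|\le\Lambda(t-t').$$

Put $\theta'=\theta/(4\Lambda)$. To obtain $g(t)$ within $\theta'$, compute $w(t)$ within $\theta/(8\Lambda^2)$ and evaluate $f$ once. Let $t^*$ be the first coordinate of the solution. If the computed value is nonnegative, then $t^*\le t+\theta'$; otherwise, $t^*\ge t-\theta'$. After $\lceil\log_2(1/\theta')\rceil$ bisections, we have $t$ within $2\theta'$ of $t^*$. One more computation of $w(t)$ gives the required point.

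The number $T_n$ of evaluations satisfies $T_n+1\le(2+\log_2(1/\theta_*))(T_{n-1}+1)$, with the same $\theta_*$ at every depth. □

The last lemma contains the main idea.

**Lemma 5.3.** Under the assumptions of Theorem 5.1, and in the units of Section 5.2:

(a) $\|v(d)-u\|\le1$, $\|\rho(d)\|\le2$, and $\rho$ is $(6/\eta)$-Lipschitz on $\mathcal B$;

(b) $-m$ is a $P_0$-operator on $\mathcal B$, for scalar blocks;

(c) every solution of (20) satisfies $\|\rho(d^*)\|\le1-5\eta/2$.

**Proof.** (a) Since $u_i=\operatorname{prox}_{d_i\varphi_i}(u_i+d_ir_i-d_i\Psi_i(u))$, we have
$$|v_i-u_i|\le d_i(1+\|v-u\|).$$
This gives the first two bounds. Let primes refer to another $d'\in\mathcal B$. Then,
$$v_i=\operatorname{prox}_{d_i'\varphi_i}\big(u_i+(d_i'-d_i)\rho_i-d_i'\Psi_i(v)\big),$$
whence $\|v-v'\|\le4\|d-d'\|$. The identity $d_i'(\rho_i-\rho_i')=(d_i'-d_i)\rho_i+v_i'-v_i$ gives the Lipschitz bound.

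(b) For $d\ne d'$, we need $i$ with $d_i\ne d_i'$ and $(m_i-m_i')(d_i-d_i')\le0$. If $v=v'$, any $i$ with $d_i\ne d_i'$ will do. Otherwise, (P) and the Schwarz inequality give $i$ with
$$0<\langle\rho_i-\rho_i',v_i-v_i'\rangle=-\langle\rho_i-\rho_i',d_i\rho_i-d_i'\rho_i'\rangle\le-(m_i-m_i')(d_im_i-d_i'm_i').$$
By symmetry, assume that $m_i>m_i'$. Then, $d_im_i<d_i'm_i'$, so that $d_i<d_i'$.

(c) Write $d=d^*$. By (19)–(20),
$$m_i\ge1-3\eta\ \text{ if }d_i>\eta,\qquad m_i\le1-5\eta/2\ \text{ if }d_i<1/2.$$
It suffices to show that no steplength equals $1/2$. Suppose that $d_k=1/2$. Put $\tilde v_i=v_i$ if $d_i>\eta$, and $\tilde v_i=u_i$ otherwise. Then, $\|\tilde v-v\|\le2\eta$ by (a), and
$$\|\tilde v-u\|\ge m_k/2\ge(1-3\eta)/2\ge13/32.$$
Apply (P) to $\tilde v$ and $u$. The resulting index $i$ has $\tilde v_i\ne u_i$; hence, $d_i>\eta$ and $\tilde v_i=v_i$. The unit vector along $v_i-u_i$ is $n=-\rho_i/m_i$. Using the monotony of $\partial\varphi_i$, we obtain
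$$\frac{13\sigma}{32}\le\langle\Psi_i(\tilde v)-\Psi_i(u),n\rangle\le2\eta+\langle\rho_i-r_i,n\rangle\le2\eta-m_i+1\le5\eta=\frac{10\sigma}{32},$$
a contradiction. □

**Proof of Theorem 5.1.** Existence, uniqueness, and the inequality $\sigma\|u-u^*\|\le\|r\|$ follow from Proposition 5.1 and Lemma 2.2. By Lemma 5.3(a) and (c), Step (ii) gives $\|\rho(d)\|\le1-2\eta$. Step (iii) then gives $\|r^+\|\le1-\eta$, which is the stated rate.

It remains to count the sweeps. Starting from $v^0=u$, put
$$v_i^{l+1}=\operatorname{prox}_{d_i\varphi_i}(u_i-d_i\Psi_i(v^l)),\qquad r_i^{l+1}=\frac{u_i-v_i^{l+1}}{d_i}+\Psi_i(v^{l+1})-\Psi_i(v^l).$$
The pair $(v^{l+1},r^{l+1})$ belongs exactly to $\Gamma$. We have $\|v^l-v(d)\|\le2^{-l}$, and hence $\|r^{l+1}-\rho(d)\|\le2^{-l}/\eta$. This implements Step (iii), and it also yields approximate values of $f$.

By Lemmas 5.1 and 5.3, $f$ is $(7/\eta)$-Lipschitz and satisfies (P) with modulus $\sigma_0=(6/\eta)(\eta^2/12)^N$. Apply Lemma 5.2 to $f/\sigma_0$, with $\theta=\eta^2/12$. Then, $\log(1/\theta_*)=O(N^2\log2\kappa)$. Step (ii) thus uses $(CN^2\log2\kappa)^N$ values of $f$, each costing $O(N^2\log2\kappa)$ sweeps. This proves (21). □

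**Corollary 5.1.** Let $\Psi$ be an $L$-Lipschitz $P_0$-operator, and let $\operatorname{dom}\varphi$ have diameter at most $D$. For fixed $N$ and $0<\delta\le LD$, a point with a residual of norm at most $\delta$ can be found in $O((LD/\delta)^N)$ sweeps, up to logarithmic factors in $LD/\delta$ and $\lambda_0/\delta$.

**Proof.** Let $u^0$ be the starting point. Apply Theorem 5.1 to $\Psi(u)+\delta(u-u^0)/(2D)$, with accuracy $\delta/2$. The added term has norm at most $\delta/2$ on $\operatorname{dom}\varphi$. By Lemma 5.1, $\kappa\le2(4LD/\delta)^N$. □

**5.4. Smooth Operators and Many Blocks.** The bound (21) is exponential in $N$. For smooth operators, the coordination can be done by convex programming instead. The proof uses the Cayley transform, as in Rump's study of P-matrices (Ref. 21), and a fixed-point argument in the spirit of small-gain theory (Ref. 22).

**Theorem 5.2.** Assume (17), and assume that $\Psi$ has an $L'$-Lipschitz derivative, with $L,\mu,L'$ known. Starting from a residual of norm $\lambda_0$, one of norm at most $\delta<\lambda_0$ can be reached in
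$$O\big((L/\mu)\log(2\lambda_0/\delta)+L'\lambda_0/\mu^2\big)$$
iterations. Each uses one sweep, $O(N\log(2L/\mu))$ directional derivatives of $\Psi$, and one second-order cone program with $O(N)$ real variables. The implied constants are absolute.

**Proof.** Divide $\Psi$ and $\varphi$ by $L$, so that $L=1$. Put
$$v=\operatorname{prox}_{\varphi/2}(u-\Psi(u)/2),\qquad R(u)=2(u-v).$$
Initially, $\|R(u)\|\le\lambda_0$. The point $v$ has the residual $R(u)+\Psi(v)-\Psi(u)$, of norm at most $3\|R(u)\|/2$. It is thus enough to decrease $\lambda=\|R(u)\|$.

Let $J=\Psi'(u)$. We have $R(u)=u+\Psi(u)/2-S(u-\Psi(u)/2)$, where $S=2\operatorname{prox}_{\varphi/2}-I$ is nonexpansive in each block. Hence,
$$\|R(u+h)\|\le\Phi(h)+L'\|h\|^2/2,\tag{22}$$
where
$$\Phi(h)=\max_i\big(|R_i(u)+(h+Jh/2)_i|+|(h-Jh/2)_i|\big).$$
The function $\Phi$ is convex and 3-Lipschitz.

Write $x=h+Jh/2$ and $Cx=h-Jh/2$; both have norm at most $3\|h\|/2$. The operator $J$ inherits (17), and $|x_i|^2-|(Cx)_i|^2=2\langle(Jh)_i,h_i\rangle$. Therefore, for every $x$, some $i$ satisfies
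$$|x_i|-|(Cx)_i|\ge4\mu\|x\|/9.\tag{23}$$

Choose unit vectors $n_i$ with $R_i(u)=-|R_i(u)|n_i$, and put $x(t)=(t_in_i)_i$. Let $\tau=\min(\lambda/2,\mu/(12L'))$. By Brouwer's theorem, some $t\in[0,\tau]^N$ satisfies
$$t_i=\min\big(\tau,\ \mu\tau/3+|(Cx(t))_i|\big),\qquad i=1,\dots,N.$$
By (23), $\|t\|\le3\tau/4$. Thus, $t_i-|(Cx(t))_i|=\mu\tau/3$ for every $i$. Since $t_i\le\lambda/2$, we also have $|R_i(u)+t_in_i|\le\lambda-t_i$. Consequently,
$$\Phi\big((I+J/2)^{-1}x(t)\big)\le\lambda-\mu\tau/3.$$

Let $T=\sum_{l<k}(-J/2)^l$, with $k=\lceil\log_2(72/\mu)\rceil$. Then, $\|T\|\le2$ and $\|T-(I+J/2)^{-1}\|\le\mu/36$. The iteration minimizes $\Phi(Tx(t))$ over $[0,\tau]^N$ and moves by $h=Tx(t)$. This is a second-order cone program, whose data come from applying $T$ and $JT$ to $N$ vectors. By (22),
$$\|R(u+h)\|\le\lambda-\mu\tau/3+\mu\tau/12+2L'\tau^2\le\lambda-\mu\tau/12.$$
Each iteration therefore multiplies $\lambda$ by at most $1-\mu/24$, or decreases it by at least $\mu^2/(144L')$. □

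## 6. Final Comments

In finite dimension, strong nested monotony, taken uniformly in the right-hand side, is exactly what Algorithm 3.1 needs in order to work robustly with every auxiliary function. This gives a precise form to the conjecture of Ref. 2. The order of the blocks, which looked like an arbitrary feature of the definition, is produced by the steplengths themselves. We have not proved the converse in infinite dimension, nor for algorithms with memory or variable steplengths.

When the property holds uniformly over all $\varphi$, a fixed hierarchy of time scales is unnecessary. All steplengths in Algorithm 5.1 lie within a factor $8\kappa$ of one another, whatever $N$ is, and the coordinator sees only the $N$ residual norms. We do not know the best power of $\log\kappa$ in (21), nor whether the exponent $N$ in Corollary 5.1 can be lowered.
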